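\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\UU}{\mathcal{U}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{On the Accuracy of Rank Tests for the\\ Multiparameter Matrix Pencil Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A pencil $\sum_{i=1}^r\nu_iB_i$ of complex $m\times n$ matrices, with $r,n\ge2$ and $m\ge n+r-1$, is solvable if it loses column rank for some $\nu\ne0$. A rank test is a matrix, polynomial in the entries of the $B_i$, which loses column rank exactly when the pencil is solvable. Gungah, Alsubaie and Jaimoukha solve the two-parameter matrix pencil problem by means of such a test, the Kronecker commutator. In this paper, we ask how well the smallest singular value of any rank test can measure the distance $\delta$ to the nearest solvable pencil. For bounded data the commutator guarantees order $\delta^2$, and its analogue for $r$ matrices guarantees no more than order $\delta^r$. Firstly, it is shown that no rank test, of any size or degree, can guarantee order $\delta^\theta$ with $\theta<2-2/n$. It is then shown that, for every $r$, $m$ and $n$, some rank test with affine entries does so with $\theta<2$. Thus the best exponent tends to $2$ as $n$ grows, whatever the number of parameters. The second result is proved for every complex algebraic set with components of degree at most $d$, on any given compact set, and with any $\theta>2-1/d$. It is an existence result: the matrices are rectangular, and no bounds on their sizes or on the constants are obtained.
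\end{abstract}

\section{Notation}\label{sec:notation}
For vectors and matrices, $\|\cdot\|$ denotes the Euclidean and spectral norms, and $\|\cdot\|_F$ denotes the Frobenius norm of a matrix or of a tuple of matrices. The $j$th unit vector is $e_j$ and the Kronecker product is $\otimes$. We put $\sigma(M)=\min_{\|y\|=1}\|My\|$, so that $M$ loses column rank if and only if $\sigma(M)=0$. We write $a\asymp b$ if $a/b$ lies between two positive constants. If $w$ is a valuation and $z$ is a vector, then $w(z)=\min_iw(z_i)$. All rings are commutative.

\section{Introduction}
Given $A_0,\ldots,A_r\in\CC^{m\times n}$ with $m\ge n+r-1$, the $r$-parameter matrix pencil problem (MPP) asks for the eigenvalues $\lambda$ and eigenvectors $x$ in
\begin{equation}\label{eqn:MPP}
\Big(\sum_{i=0}^r\lambda_iA_i\Big)x=0,\qquad 0\ne\lambda\in\CC^{r+1},\qquad 0\ne x\in\CC^n .
\end{equation}
In \cite{Alsubaie}, Kronecker determinants are used to reduce the generic problem to one-parameter MPPs, and in \cite{HKP} this reduction is derived from square multiparameter eigenvalue problems. In \cite{GAJ}, the case $r=2$ is treated without genericity assumptions. The key result there is that $\nu_1B_1+\nu_2B_2$ loses column rank for some $\nu\ne0$ precisely when the Kronecker commutator $B_1\otimes B_2-B_2\otimes B_1$, or equivalently one of its blocks, loses column rank. Substituting $B_1=A_0+tA_1$ and $B_2=A_2$ in this rank test produces a one-parameter pencil in $t$.

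For inexact data, one needs to know whether a small singular value of the test means that the pencil is nearly solvable. The distance to the nearest solvable pencil is studied in \cite{BEGM}, and its multiparameter version is suggested as a research direction in \cite{GAJ}. It is closely related to the distance to uncontrollability \cite{Eising}, which is compared in \cite{BL} with the singular values of the controllability matrix. In \cite{VDD}, backward errors and pseudospectra of \eqref{eqn:MPP} are characterized. In \cite{NT,GT}, it is shown that resultant and operator determinant methods can raise the condition number of a root to a power equal to the number of variables. These are results about particular reductions, and they leave open what the best reduction can achieve.

The related question for scalar tests is answered by {\L}ojasiewicz inequalities. For a variety of degree $d$, one can choose defining polynomials whose largest modulus is at least a constant times the $d$th power of the distance \cite{JKS}. This exponent cannot be lowered for a hypersurface with a point of multiplicity $d$. We know of no earlier result giving, for matrix tests of arbitrary varieties, an exponent which is independent of both degree and dimension.

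In this paper, we show that the limiting exponent for matrix tests is $2$. Section~\ref{sec:lower} states the problem and shows that the commutator has exponent exactly $2$, that the Kronecker determinant has exponent at least $r$, and that no test has exponent below $2-2/n$. Section~\ref{sec:valuation} proves an approximation theorem for pairs of valuation rings. This is used in Section~\ref{sec:upper} to prove our main result: on any compact set, every complex algebraic set has a rectangular test with affine entries and exponent strictly below $2$. The proof does not bound the size of the test. Section~\ref{sec:examples} gives three examples. Section~\ref{sec:multi} combines the bounds and applies them to the reduction of \eqref{eqn:MPP} to a one-parameter MPP, and Section~\ref{sec:conclusions} concludes.

\section{Rank Tests and a Lower Bound}\label{sec:lower}
In this section, we define the exponent of a rank test and bound it from below. Throughout, $r,n\ge2$ and $m\ge n+r-1$. For a tuple $B=(B_1,\ldots,B_r)$ of $m\times n$ matrices let
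\begin{equation}\label{eqn:delta}
\delta(B)=\min\Big\{\Big\|\sum_{i=1}^r\nu_iB_ix\Big\|:\ \|\nu\|=\|x\|=1\Big\},
\end{equation}
and call $B$ solvable if $\delta(B)=0$. Then $\delta(B)$ is the Frobenius distance from $B$ to the solvable tuples. Indeed, a residual $s=\sum_i\nu_iB_ix$ is removed by the perturbation $(-\bar\nu_isx^*)_i$, whose norm is $\|s\|$, and by no smaller one. The solvable tuples form an irreducible algebraic set, the projection of a vector bundle over $\PP^{r-1}\times\PP^{n-1}$. It is a proper subset of $\CC^{rmn}$ because $m>n+r-2$.

\begin{problem}\label{prob:main}
A rank test is a matrix $M(B)$, with entries polynomial in those of $B$, which loses column rank if and only if $B$ is solvable. It admits the exponent $\theta$ if, for some $c>0$,
\[
\sigma(M(B))\ge c\,\delta(B)^\theta\qquad\text{whenever }\|B\|_F\le1 .
\]
Find the infimum $\theta_*(r,m,n)$ of the exponents admitted by rank tests.
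\end{problem}

\begin{remark}\label{rem:Lipschitz}
Every rank test satisfies $\sigma(M(B))\le C\delta(B)$ on bounded sets, since $\sigma(M(\cdot))$ is locally Lipschitz and vanishes at the nearest solvable tuple. Exponent $1$ would therefore mean that the test measures the distance up to constant factors. All constants may depend on $r$, $m$, $n$ and the test.
\end{remark}

Let $\Gamma(B)$ be the $\binom mr\times\binom{n+r-1}r$ matrix whose rows hold the coefficients of the $r\times r$ minors of $[\,B_1x\ \cdots\ B_rx\,]$, viewed as forms in $x$. Up to a fixed scaling of rows and columns, this is the Kronecker determinant of \cite{Alsubaie,GAJ}. For $r=2$ we use the scaling of \cite{GAJ}, in which $\Gamma(B)$ represents, in orthonormal bases, the restriction of $\Delta=B_1\otimes B_2-B_2\otimes B_1$ to symmetric tensors. The next result serves only as a benchmark. Its integral formula is in the spirit of the contour formula of \cite{Rosenblum}.

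\begin{lemma}\label{lem:benchmark}
The Kronecker determinant admits no exponent below $r$, even locally near some nonzero tuple. If $r=2$, then $\sigma(\Gamma(B))\ge\sigma(\Delta)\ge\delta(B)^2/\sqrt n$.
\end{lemma}
\begin{proof}
For the first statement we may take $m=n+r-1$, since adding zero rows changes neither $\delta$ nor $\sigma(\Gamma)$. Then $\Gamma$ is square. Let $B(t)$ be obtained from an unsolvable $B$ by multiplying the first $r$ rows of each $B_i$ by $t$, where $|t|\le1$. Then $\delta(B(t))\ge|t|\delta(B)$, while one row of $\Gamma$ is multiplied by $t^r$. Hence $\sigma(\Gamma(B(t)))=O(|t|^r)$. Also $B(0)\ne0$, since $r\le n+r-2$ bilinear equations always have a nontrivial solution.

Next, let $r=2$ and $\delta=\delta(B)>0$. For $z\in\CC$ put
\[
P=B_1+zB_2,\qquad G=P^*P,\qquad Q=G^{-1}P^*,\qquad \Pi=I-PQ .
\]
Then $\|Q\|^2=\|G^{-1}\|\le\delta^{-2}(1+|z|^2)^{-1}$ and $\bar\partial Q=G^{-1}B_2^*\Pi$, where $\bar\partial=\partial/\partial\bar z$. Since $\Delta=P\otimes B_2-B_2\otimes P$ and $\Pi P=0$,
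\[
(Q\otimes\bar\partial Q)\Delta=I\otimes\bar\partial(QB_2).
\]
As $QB_2=I/z+O(|z|^{-2})$ at infinity, Stokes' theorem gives $\int_\CC\bar\partial(QB_2)=\pi I$, the integral being with respect to area. So $\pi^{-1}\int_\CC Q\otimes\bar\partial Q$ is a left inverse of $\Delta$. The function $\beta=\|G^{-1/2}B_2^*\Pi\|_F$ satisfies $\beta^2=\tr\bar\partial(QB_2)$, and hence $\int_\CC\beta^2=\pi n$. By the Cauchy--Schwarz inequality, the left inverse has norm at most $\pi^{-1}\delta^{-2}\int_\CC\beta/(1+|z|^2)\le\sqrt n\,\delta^{-2}$.
\end{proof}

Next, we show that for large $n$ no test does much better than the square. For a pencil \eqref{eqn:MPP} we write
\begin{equation}\label{eqn:Bt}
B(t)=(A_0+tA_1,A_2,\ldots,A_r).
\end{equation}

\begin{theorem}\label{thm:lower}
There exist $A_0,\ldots,A_r\in\CC^{m\times n}$ with $0<\|B(0)\|_F<1$ such that, as $t\to0$,
\begin{equation}\label{eqn:fractional}
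\delta(B(t))\asymp|t|^{n/(n-1)} .
\end{equation}
If $G(t)$ is a matrix function of any size which is holomorphic near $0$ and satisfies $\sigma(G(t))=O(\delta(B(t)))$, then $\sigma(G(t))=O(\delta(B(t))^{2-2/n})$. Hence $\theta_*(r,m,n)\ge2-2/n$.
\end{theorem}
\begin{proof}
We ignore the norm condition, which a final rescaling will satisfy. Let $J$ be the $n\times n$ nilpotent Jordan block with ones above the diagonal, and let
\begin{equation}\label{eqn:example}
A_0=\begin{bmatrix}J\\e_n^T\\0\end{bmatrix},\qquad
A_1=\begin{bmatrix}0\\-e_1^T\\0\end{bmatrix},\qquad
A_2=\begin{bmatrix}-I_n\\0\\0\end{bmatrix},
\end{equation}
where the block rows have $n$, $1$ and $m-n-1$ rows. If $r\ge3$, write $\tilde\nu=(\nu_3,\ldots,\nu_r)$ and choose $A_3,\ldots,A_r$ so that
\begin{enumerate}
\item[(a)] the tuple $B(0)$ has no solution $(\nu,x)$ with $\tilde\nu\ne0$ and $x\neq 0$;
\item[(b)] the last $m-n-1$ rows of $[\,A_3e_1\ \cdots\ A_re_1\,]$ have rank $r-2$.
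\end{enumerate}
A generic choice satisfies (b) because $m-n-1\ge r-2$. It satisfies (a) because each such point of $\PP^{r-1}\times\PP^{n-1}$ imposes $m>n+r-2$ independent affine conditions on $A_3,\ldots,A_r$. It follows that, up to scaling, the only solution of $B(0)$ is $\nu=e_1$, $x=e_1$.

Take $z^{n-1}=t$, $\nu=(1,z,0,\ldots,0)$ and $x_j=z^{j-1}$. The residual has norm $|z|^n$, which gives the upper bound in \eqref{eqn:fractional}.

For the lower bound, note that by compactness the normalized residual is bounded away from zero, for small $t$, outside any neighbourhood of $(e_1,e_1)$ in $\PP^{r-1}\times\PP^{n-1}$. Inside a small neighbourhood write $\nu=(1,z,\tilde\nu)$ and $x_1=1$, and let $\epsilon\le1$ be the norm of the residual. By (b), the last block row gives $\tilde\nu=O(\epsilon)$. The other rows then give
\[
x_{j+1}-zx_j=O(\epsilon)\quad(j<n),\qquad zx_n=O(\epsilon),\qquad x_n-t=O(\epsilon).
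\]
Thus $x_n=z^{n-1}+O(\epsilon)$ and $z^n=O(\epsilon)$, so that $t=O(\epsilon^{(n-1)/n})$. This proves \eqref{eqn:fractional}.

By the local Smith form of $G$, either $\sigma(G(t))$ vanishes near $0$ or $\sigma(G(t))\asymp|t|^k$ for an \emph{integer} $k$. The hypothesis and \eqref{eqn:fractional} give $k>1$, and so $k\ge2$. Therefore $\sigma(G(t))=O(|t|^2)=O(\delta(B(t))^{2-2/n})$. By Remark~\ref{rem:Lipschitz}, this applies to $G(t)=M(B(t))$ for every rank test $M$.
\end{proof}

\begin{remark}
The proof applies equally to holomorphic tests defined only near $B(0)$. For $r=2$ and $m=n+1$, the matrix $[\,A_0\ A_2\,]$ has full row rank and $A_2$ has full column rank. The obstruction is therefore present under the rank assumptions of \cite{GAJ}.
\end{remark}

\section{Pairs of Valuation Rings}\label{sec:valuation}
In this section, we prove the algebraic result on which our upper bound rests. It says that a point which agrees with a zero of a polynomial, in a weak ring-theoretic sense, lies near a zero, with a loss of less than half of the precision.

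Let $\Omega\supset\CC$ be an algebraically closed field with a valuation $w$ which is trivial on $\CC$ and has value group $\RR$. Let $W$ be its valuation ring. For a subfield $L$ with $\CC\subseteq L\subseteq\Omega$, let $\OO_L=L\cap W$ and let $\overline L$ be its algebraic closure in $\Omega$. Let $V\supseteq\CC$ be a valuation ring, of any rank, of a second algebraically closed field $F$. Monic polynomials split over $V$ and over $W$.

\begin{definition}
A \emph{bridge} is a local $\CC$-algebra $R$ with $\CC$-algebra homomorphisms $\psi:V\to R$ and $\phi:W\to R$, where $\psi$ maps nonunits to nonunits and $\phi$ is not injective. Its \emph{level} is
\[
\ell(R)=\inf\{w(b):b\in W,\ \phi(b)=0\}<\infty .
\]
For $\hat a\in V$ and $a\in W$ we write $\hat a\sim a$ if $\psi(\hat a)=\phi(a)$. A subfield $L$ is \emph{matched} in $R$ by a $\CC$-embedding $\iota:L\to F$ if $\iota a\in V$ and $\iota a\sim a$ for all $a\in\OO_L$.
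\end{definition}

A nonzero quotient of a bridge is a bridge, in which all relations $\hat a\sim a$ persist. We give the zero ring level $0$. The following properties are immediate from the definition.
\begin{enumerate}
\item[P.1] If $w(b)>0$, then $\phi(b)$ is nilpotent.
\item[P.2] For a chain of ideals $I_\alpha$, we have $\ell(R/\bigcup_\alpha I_\alpha)=\inf_\alpha\ell(R/I_\alpha)$.
\item[P.3] For $0\le\gamma<\ell(R)$, let $R_\gamma$ be the quotient of $R$ by the annihilator of $\phi(b)$, where $w(b)=\gamma$. Then $\ell(R_\gamma)\ge\ell(R)-\gamma$, and $R_0=R$.
\end{enumerate}

We start with the amount of level lost in dividing and in extracting a root.

\begin{lemma}\label{lem:divide}
Let $\hat u\sim u$ and $\hat v\sim v$, with $w(v)\le w(u)$ and $w(v)\le\gamma<\ell(R)$. Then $\hat v\ne0$, $\hat u/\hat v\in V$, and $\hat u/\hat v\sim u/v$ in $R_\gamma$.
\end{lemma}
\begin{proof}
Since $\phi(v)\ne0$, we have $\hat v\ne0$. If $\hat u/\hat v\notin V$, then $\hat v=\hat c\hat u$ for a nonunit $\hat c\in V$, and so $\phi(v)\big(1-\psi(\hat c)\phi(u/v)\big)=0$. The second factor is a unit, a contradiction. Hence $\hat u/\hat v\in V$, and $\phi(v)\big(\psi(\hat u/\hat v)-\phi(u/v)\big)=0$ proves the last statement.
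\end{proof}

\begin{lemma}\label{lem:root}
Let $\hat P\in V[Y]$ and $P\in W[Y]$ be monic, with $\hat P\sim P$ coefficientwise. Let $y$ be a root of $P$ with $\gamma=w(P'(y))<\ell(R)$. Then $\hat P$ has a root $\hat y$ such that $\hat y\sim y$ in a quotient of $R$ of level at least $\ell(R)-\gamma$.
\end{lemma}
\begin{proof}
Write $\hat P=\prod_j(Y-\hat y_j)$ and $s_j=\phi(y)-\psi(\hat y_j)$. Then
\[
\prod_js_j=0,\qquad \phi(P'(y))=\sum_j\prod_{i\ne j}s_i .
\]
If every $R/s_jR$ had level below $\ell(R)-\gamma$, then some $h\in W$ with $w(h)<\ell(R)-\gamma$ would have $\phi(h)\in s_jR$ for all $j$. This gives $\phi(hP'(y))=0$, although $w(hP'(y))<\ell(R)$.
\end{proof}

The next lemma shows that algebraic extensions cost nothing unless the value group is discrete and nonzero. It rests on the idea that such extensions are almost \'etale; see \cite[Chapter~6]{GR}. We give a direct proof from three classical facts.
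\begin{enumerate}
\item[F.1] If, for all monic polynomials over $\OO_L$, simple roots in the residue field lift to $\OO_L$ (that is, $L$ is henselian), then the valuation extends uniquely to $\overline L$ \cite[Section~4.1]{EP}.
\item[F.2] If $L_1/L$ is finite, each element of $\OO_{L_1}$ has the form $u/v$, with $u,v\in L_1$ integral over $\OO_L$ and $w(v)=0$ \cite[Chapter~VI, \S8]{Bourbaki}.
\item[F.3] If $y$ is integral over $\OO_L$ with minimal polynomial $P$, and $u\in L(y)$ is integral over $\OO_L$, then $P'(y)u\in\OO_L[y]$ \cite[Section~12.1]{HS}.
\end{enumerate}

\begin{lemma}\label{lem:algebraic}
Let $\ell(R)>0$, let $L$ be matched in $R$ by $\iota$, and suppose that the value group of $L$ is zero or dense in $\RR$. Then $\overline L$ is matched, by an extension of $\iota$, in a quotient of $R$ of level $\ell(R)$.
\end{lemma}
\begin{proof}
Consider the extensions $\iota_1$ of $\iota$ to fields $L_1\subseteq\overline L$ such that $\iota_1\OO_{L_1}\subseteq V$ and $\ell(R/I(\iota_1))=\ell(R)$. Here $I(\iota_1)$ is the ideal generated by all $\psi(\iota_1a)-\phi(a)$ with $a\in\OO_{L_1}$. By P.2 and Zorn's lemma there is a maximal such extension. Its value group is again zero or dense. Passing to it and to the corresponding quotient, we may assume that $(L,\iota)$ is maximal. Suppose that $L\ne\overline L$.

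We claim that there is a finite extension $L_1\ne L$ which, for every $\eta>0$, has a generator $y$, integral over $\OO_L$, whose minimal polynomial $P$ satisfies $w(P'(y))<\eta$.
\begin{enumerate}
\item Suppose that $L$ is not henselian. Some monic $Q\in\OO_L[Y]$ has a simple residual root which does not lift to $\OO_L$. It lifts to a root $y\in W\setminus L$ with $w(Q'(y))=0$. We have $Q=PQ_1$ with $P,Q_1$ monic over $\OO_L$, so $Q'(y)=P'(y)Q_1(y)$ and $w(P'(y))=0$. Take $L_1=L(y)$.
\item Suppose that $L$ is henselian. Let $L_1$ be an extension of least degree $N\ge2$, and choose $y\in L_1\setminus L$ with trace zero. There are no intermediate fields, so $L_1=L(y)$ and the Galois group of $\overline L/L$ acts primitively on the conjugates $y_1,\ldots,y_N$ of $y$. By F.1, these have a common valuation $\beta$, and the equivalence relation $w(y_i-y_j)>\beta$ is Galois invariant. It cannot have just one class, because $\sum_j(y_1-y_j)=Ny_1$ has valuation $\beta$. So its classes are singletons and $w(P'(y))=(N-1)\beta$. Multiplying $y$ by an element of $L$, we can arrange that $0\le\beta<\eta/N$. Then $y$ is integral, and the claim follows.
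\end{enumerate}

Let $0<2\eta<\ell(R)$ and take $y$ as in the claim. Lemma~\ref{lem:root}, with $\hat P=\iota P$, gives an extension $\iota_1$ of $\iota$ to $L_1$ such that $\iota_1a\sim a$ for all $a\in\OO_L[y]$, in a quotient of level at least $\ell(R)-\eta$. By F.2 and F.3, every element of $\OO_{L_1}$ is a quotient of two elements of $\OO_L[y]$, the denominator having valuation $w(P'(y))<\eta$. Lemma~\ref{lem:divide} now gives $\iota_1\OO_{L_1}\subseteq V$ and $\ell(R/I(\iota_1))\ge\ell(R)-2\eta$. There are only finitely many extensions of $\iota$ to $L_1$, so one of them serves for arbitrarily small $\eta$. This contradicts maximality.
\end{proof}

Next, we adjoin a transcendental element.

\begin{lemma}\label{lem:transcendental}
Let $L$ be algebraically closed and matched in $R$ by $\iota$. Let $\hat z\sim z$, and suppose that $w(z-a)\le\gamma<\ell(R)$ for all $a\in L$. Then $L(z)$ is matched in $R_\gamma$ by an extension of $\iota$ with $\iota z=\hat z$.
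\end{lemma}
\begin{proof}
Clearly $z\notin L$. Suppose that $\hat z=\iota a$ with $a\in L$. If $a\in\OO_L$, then $\phi(z-a)=0$, and otherwise $\phi(1-z/a)=0$. Both are impossible, since these elements have valuation below $\ell(R)$. So $\hat z$ is transcendental over $\iota L$, and $\iota$ extends to $L(z)$ with $\iota z=\hat z$.

The elements $b\in\OO_{L(z)}$ with $\iota b\in V$ and $\iota b\sim b$ in $R_\gamma$ form a ring $E\supseteq\OO_L[z]$. By Lemma~\ref{lem:divide},
\begin{equation}\label{eqn:simple}
u,v\in\OO_L[z],\quad w(v)\le\min\{w(u),\gamma\}\qquad\Longrightarrow\qquad u/v\in E .
\end{equation}
If moreover $w(u)=w(v)$, then $u/v$ is a unit of $E$. Consider a linear factor $z-a$ with $a\in L$.
\begin{enumerate}
\item If $a\notin\OO_L$, then $z-a=-a(1-z/a)$ is a constant times a unit of $E$.
\item If $a\in\OO_L$ and $w(z-a)=w(c)$ for some $c\in L$, then the same is true, since $(z-a)/c$ is a unit of $E$.
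\item All remaining $a$ give the same value $w(z-a)$, since $w(z-a)<w(z-a_1)$ implies $w(z-a)=w(a_1-a)$. If $a_0$ is one of them, each of these factors is $z-a_0$ times a unit of $E$.
\end{enumerate}
Hence a nonzero element of $\OO_{L(z)}$ is a unit of $E$ times either an element of $\OO_L$ or an element $c(z-a_0)^k$ of nonnegative valuation, with $c\in L$ and $k\ne0$. Writing $c=c_1^{-k}$ with $c_1\in L$, the latter is a positive power of $(z-a_0)/c_1$ or of $c_1/(z-a_0)$. The quotient concerned has nonnegative valuation, so it lies in $\OO_L[z]$ or is covered by \eqref{eqn:simple}. Thus $E=\OO_{L(z)}$.
\end{proof}

Zeros will be produced by the following elementary observation.

\begin{lemma}\label{lem:zero}
Let $g\in W[Z_1,\ldots,Z_k]$ have degree at most $d$, and suppose that some nonconstant monomial has a unit coefficient. For each $z\in W^k$, $g$ has a zero $y$ with $w(y-z)\ge w(g(z))/d$.
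\end{lemma}
\begin{proof}
Assume that $g(z)\ne0$. The reduction of $g(z+Z)$ modulo the maximal ideal of $W$ is nonconstant. Since $\CC$ is infinite, there is $u\in\CC^k$ such that some power $Y^i$, $1\le i\le d$, has a unit coefficient in $g(z+Yu)=g(z)\prod_j(1-Y/y_j)$. Then $0\ge w(g(z))-i\max_jw(y_j)$. Take $y=z+y_ju$ with $w(y_j)$ largest.
\end{proof}

We can now show that no precision is lost once a sufficiently rich field is matched.

\begin{theorem}\label{thm:noloss}
Let $L$ be algebraically closed, nontrivially valued and matched in $R$ by $\iota$. Let $\hat\xi\in V^k$ and $\xi\in W^k$ satisfy $\hat\xi\sim\xi$, and let $g\in L[X_1,\ldots,X_k]$ satisfy $(\iota g)(\hat\xi)=0$. If $0\le\rho<\ell(R)$, then $g$ has a zero $y\in\Omega^k$ with $w(y-\xi)\ge\rho$.
\end{theorem}
\begin{proof}
The result is trivial if $g=0$, which covers $k=0$. We take $g\ne0$ and use induction on $k$. The value group of $L$ is divisible and nonzero, hence dense. Let $\rho_i=\sup_{a\in L}w(\xi_i-a)\ge0$, and number the coordinates so that $\rho_1$ is the smallest.
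\begin{enumerate}
\item Suppose that $\rho_1>\rho$. Choose $a\in\OO_L^k$ and $b\in\OO_L$ with $\rho\le w(b)\le w(\xi-a)$ and $w(b)<\ell(R)$. By Lemma~\ref{lem:divide}, $\hat z=(\hat\xi-\iota a)/\iota b$ lies in $V^k$. Let $g_1(Z)$ be $g(a+bZ)$, scaled by an element of $L$ so that the least valuation of its coefficients is $0$. Then $(\iota g_1)(\hat z)=0$. If only the constant coefficient of $g_1$ were a unit, applying $\psi$ and P.1 would express zero as a unit plus a nilpotent element. So Lemma~\ref{lem:zero} gives a zero $y_1\in W^k$ of $g_1$, and we take $y=a+by_1$.
\item Suppose that $\rho_1\le\rho$, and let $\eta=(\ell(R)-\rho)/2$. Choose $a\in\OO_L^k$ and $b\in\OO_L$ with
\[
\rho_1-\eta\le w(b)\le w(\xi-a)\le\rho_1 .
\]
If $\rho_1=0$ we can take $a=0$ and $b=1$, and otherwise we use density. By Lemma~\ref{lem:divide},
\[
\hat z:=(\hat\xi-\iota a)/\iota b\ \sim\ z:=(\xi-a)/b
\]
in a quotient of level at least $\ell(R)-w(b)\ge2\eta$. Moreover, $w(z_1-c)\le\rho_1-w(b)\le\eta$ for all $c\in L$. By Lemmas~\ref{lem:transcendental} and~\ref{lem:algebraic}, $\overline{L(z_1)}$ is matched, with $\iota z_1=\hat z_1$, in a further quotient of level at least
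\[
\ell(R)-w(b)-\eta>\rho-w(b)\ge0 .
\]
Apply the induction hypothesis over $\overline{L(z_1)}$ to $g(a+b(z_1,Z_2,\ldots,Z_k))$. This polynomial has a zero $(y_2,\ldots,y_k)$ with $w(y_i-z_i)\ge\rho-w(b)$, and we take $y=a+b(z_1,y_2,\ldots,y_k)$. \qedhere
\end{enumerate}
\end{proof}

The field $\CC$ is matched in every bridge, but its valuation is trivial. The main result of this section accounts for the cost of passing from $\CC$ to a field to which Theorem~\ref{thm:noloss} applies.

\begin{theorem}\label{thm:level}
Let $f\in\CC[X_1,\ldots,X_D]$ have degree $d\ge1$. Let $\hat\xi\in V^D$ and $\xi\in W^D$ satisfy $\hat\xi\sim\xi$ in a bridge $R$, with $f(\hat\xi)=0$. If every zero $y\in\Omega^D$ of $f$ satisfies $w(y-\xi)\le1$, then $\ell(R)\le2-1/d$.
\end{theorem}
\begin{proof}
Write $\ell=\ell(R)$. We may assume that $\ell>1$.

Start with $L=\CC$. If some coordinate satisfies $w(\xi_i-a)=0$ for all $a\in L$, replace $L$ by $\overline{L(\xi_i)}$. This field is still trivially valued. By Lemma~\ref{lem:transcendental} with $\gamma=0$ and Lemma~\ref{lem:algebraic}, it is matched in a quotient of level $\ell$, which we rename $R$. After at most $D$ steps there is $a\in L^D$ with
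\[
\mu:=w(\xi-a)>0 .
\]
Since $\phi(f(\xi))=\psi(f(\hat\xi))=0$, we have $w(f(\xi))>0$ and hence $w(f(a))>0$. As $L$ is trivially valued, $f(a)=0$. So $\mu\le1$ by hypothesis. Choose $i$ such that $\tau=\xi_i-a_i$ has valuation $\mu$, and put $\hat\tau=\hat\xi_i-\iota a_i$. We derive two bounds on $\ell$.

First, Lemma~\ref{lem:divide} gives $\hat\tau\ne0$ and $\hat z:=(\hat\xi-\iota a)/\hat\tau\sim z:=(\xi-a)/\tau$ in $R_\mu$. Write $f(a+YZ)=Y^jg(Y,Z)$, where $g\in L[Y,Z]$ and $g(0,Z)$ is a nonzero form of degree $j\ge1$. Then $(\iota g)(\hat\tau,\hat z)=0$, so $g(\tau,z)$ vanishes in $R_\mu$ and has valuation at least $\ell-\mu$. The nonzero coefficients of $g(0,Z)$ are units. Thus Lemma~\ref{lem:zero} gives a zero $y$ of $g(\tau,Z)$ with $w(y-z)\ge(\ell-\mu)/d$. Since $a+\tau y$ is a zero of $f$, we obtain $\mu+(\ell-\mu)/d\le1$, that is,
\begin{equation}\label{eqn:first}
\ell\le d-(d-1)\mu .
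\end{equation}

Next, return to $R$, and choose $\tau_0=\tau,\tau_1,\tau_2,\ldots$ in $W$ with $\tau_{j+1}^2=\tau_j$. Apply Lemma~\ref{lem:root} successively to the polynomials $Y^2-\tau_j$. The loss of level at this step is at most $w(2\tau_{j+1})=\mu/2^{j+1}$. By P.2, we obtain $\hat\tau_0=\hat\tau,\hat\tau_1,\ldots$ in $V$ with $\hat\tau_{j+1}^2=\hat\tau_j$, and a quotient of level at least $\ell-\mu>0$ in which $\hat\tau_j\sim\tau_j$ for all $j$.

By P.1, each $\hat\tau_j$ is a nonzero nonunit of $V$. So it lies outside the algebraically closed field $\iota L\subseteq V$ and is transcendental over it. Hence $\iota$ extends to $L_\infty=\bigcup_jL(\tau_j)$ with $\iota\tau_j=\hat\tau_j$. Every element of $\OO_{L_\infty}$ has the form $u(\tau_j)/v(\tau_j)$, with $u,v\in L[Y]$ and $v(0)\ne0$. So $L_\infty$ is matched, by Lemma~\ref{lem:divide} with $\gamma=0$. Its value group is dense, and by Lemma~\ref{lem:algebraic} its algebraic closure is matched in a quotient of level at least $\ell-\mu$. Theorem~\ref{thm:noloss} and the hypothesis now give
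\begin{equation}\label{eqn:second}
\ell\le1+\mu .
\end{equation}
Adding $d-1$ times \eqref{eqn:second} to \eqref{eqn:first} gives $d\ell\le2d-1$.
\end{proof}

\begin{remark}
The loss of $\mu$ in \eqref{eqn:second} is incurred once, whatever the number of variables. It comes from extracting roots of $\tau$, and fractional powers were also the obstruction in Theorem~\ref{thm:lower}. The value $2$ was suggested to us by the two-variable case of the Brian\c{c}on--Skoda theorem \cite{BS}, which is not used in the proof.
\end{remark}

\section{Existence of Tests with Exponent Below Two}\label{sec:upper}
In this section, we use Theorem~\ref{thm:level} to obtain tests, first for hypersurfaces and then for all algebraic sets. Tests are combined by the Kronecker operation
\begin{equation}\label{eqn:join}
M_1\boxplus M_2=\begin{bmatrix}M_1\otimes I\\I\otimes M_2\end{bmatrix},\qquad
\sigma(M_1\boxplus M_2)^2=\sigma(M_1)^2+\sigma(M_2)^2 .
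\end{equation}
The identity holds because the Gram matrix of $M_1\boxplus M_2$ is $M_1^*M_1\otimes I+I\otimes M_2^*M_2$.

\begin{theorem}\label{thm:hypersurface}
Let $H\subset\CC^D$ be the zero set of an irreducible polynomial $f$ of degree $d$, let $K\subset\CC^D$ be compact, and let $\theta>2-1/d$. There exist $c>0$ and a polynomial matrix $M$, losing column rank exactly on $H$, such that $\sigma(M(\zeta))\ge c\dist(\zeta,H)^\theta$ for all $\zeta\in K$.
\end{theorem}
\begin{proof}
Write $\delta(\zeta)=\dist(\zeta,H)$. Factorizing $f$ on the line through $\zeta$, in a fixed direction on which its leading form is nonzero, gives a constant $c_0>0$ with
\begin{equation}\label{eqn:scalar}
|f(\zeta)|\ge c_0\,\delta(\zeta)^d,\qquad\zeta\in\CC^D .
\end{equation}
Call a polynomial matrix \emph{admissible} if it loses column rank at every point of $H$. It suffices to find an admissible matrix satisfying the inequality, since we can then append the rows of $fI$. Suppose that there is none. We construct a bridge which contradicts Theorem~\ref{thm:level}.

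\medskip\noindent\emph{1. The ring $W$.}
For admissible $M$ and $c>0$, the sets
\[
E(M,c)=\{\zeta\in K:\sigma(M(\zeta))<c\,\delta(\zeta)^\theta\}\subseteq K\setminus H
\]
are nonempty. By \eqref{eqn:join}, the intersection of any two contains a third. So some ultrafilter $\UU$ on $K\setminus H$ contains them all. Taking $M=[f]$ and using \eqref{eqn:scalar} shows that $\delta\to0$ along $\UU$. For a function $z:K\setminus H\to\CC$ put
\[
w(z)=\lim_\UU\frac{\log|z|}{\log\delta}\in[-\infty,\infty].
\]
Let $\Omega$ be the ring of functions with $w>-\infty$, modulo those with $w=\infty$. This is Robinson's asymptotic field \cite{LR}. The function $w$ is a valuation on $\Omega$, trivial on $\CC$, with $w(\delta^s)=s$ for all real $s$. The field is algebraically closed, since a pointwise root of a monic polynomial is bounded by one plus the largest modulus of a coefficient.

Let $W$ be the valuation ring, and let $\xi\in W^D$ be the class of the identity function $\zeta\mapsto\zeta$. If $w(y-\xi)>1$, then $\|y(\zeta)-\zeta\|\le\delta(\zeta)/2$ on a set in $\UU$, and \eqref{eqn:scalar} gives $w(f(y))\le d$. Therefore
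\begin{equation}\label{eqn:far}
y\in\Omega^D,\quad f(y)=0\qquad\Longrightarrow\qquad w(y-\xi)\le1 .
\end{equation}
Fix $\theta_1$ with $2-1/d<\theta_1<\theta$, and put $h=\delta^{\theta_1}\in W$.

\medskip\noindent\emph{2. From matrices to modules.}
Let $S=\CC[X_1,\ldots,X_D]$ act on $W$ through $X\mapsto\xi$. Let $F$ be an algebraic closure of the fraction field of $S/(f)$, and let $\hat\xi\in F^D$ be the image of $X$. Say that an $S$-submodule $T\subseteq F$ is \emph{killed} if $h(T\otimes_SW)=0$. We claim that no nonzero finitely generated $T$ is killed.

Let $u\in F^q$ be a vector of generators of $T$, and let the rows of a polynomial matrix $M$ generate the relations among them. Since $M(\hat\xi)u=0$ and $u\ne0$, all $q\times q$ minors of $M$ are divisible by $f$. So $M$ is admissible. Now $T\otimes_SW$ is the quotient of $W^q$ by the row module of $M(\xi)$. If $T$ were killed, there would be a matrix $N$ over $W$ with $NM(\xi)=hI$. After choosing representatives, we would have
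\[
\|N(\zeta)\|\le\delta(\zeta)^{\theta_1-\theta},\qquad
\|N(\zeta)M(\zeta)-\delta(\zeta)^{\theta_1}I\|\le\tfrac12\delta(\zeta)^{\theta_1}
\]
on a set in $\UU$. On that set $\sigma(M(\zeta))\ge\frac12\delta(\zeta)^\theta$, which contradicts $E(M,\frac12)\in\UU$.

\medskip\noindent\emph{3. The ring $V$.}
We adapt Chevalley's argument for the existence of valuation rings. Call a ring $C$ with $\CC[\hat\xi]\subseteq C\subseteq F$ \emph{good} if no nonzero finitely generated $C$-submodule of $F$ is killed. By Step~2, $\CC[\hat\xi]$ is good. We use three properties of tensor products:
\begin{enumerate}
\item[(i)] $T=\sum_iCu_i$ is killed if and only if $u_i\otimes h=0$ in $T\otimes_SW$ for each $i$;
\item[(ii)] if $T$ is a directed union of submodules $T_\alpha$ and $u\otimes h=0$ in $T\otimes_SW$, then $u\otimes h=0$ in some $T_\alpha\otimes_SW$;
\item[(iii)] if $T$ is killed, then so is any sum of modules $vT$ with $v\in F$.
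\end{enumerate}
By (i) and (ii), the union of a chain of good rings is good. Hence there is a maximal good ring $V$.

Suppose that $0\ne a\in F$ and that neither $a$ nor $a^{-1}$ lies in $V$. By maximality, there are nonzero finitely generated $V$-submodules $T_1,T_2\subseteq F$ such that $T_1V[a]$ and $T_2V[a^{-1}]$ are killed. Let $T=T_1T_2$, with generators $u_1,\ldots,u_q$ over $V$. By (iii), $TV[a]$ and $TV[a^{-1}]$ are killed. By (ii), there is $k$ such that every $u_i\otimes h$ vanishes in both $T^+\otimes_SW$ and $T^-\otimes_SW$, where
\[
T^\pm=\sum_{j=0}^ka^{\pm j}T .
\]
Multiplication by $a^j$ maps $T^+$ into $T^++T^-$ for $-k\le j\le0$, and it maps $T^-$ into $T^++T^-$ for $0\le j\le k$. So all $a^ju_i\otimes h$ with $|j|\le k$ vanish in $(T^++T^-)\otimes_SW$. By (i), $T^++T^-$ is killed, although $V$ is good. This contradiction shows that $V$ is a valuation ring of $F$.

\medskip\noindent\emph{4. The bridge.}
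The module $V$ is not killed, so $1\otimes h\ne0$ in the ring $V\otimes_SW$. Let $R$ be the localization of this ring at a maximal ideal containing the annihilator of $1\otimes h$. Replace $V$ by its localization at the preimage of that ideal, which is again a valuation ring of $F$. The natural map $\psi:V\to R$ then takes nonunits to nonunits, and $\hat\xi\sim\xi$. The natural map $\phi:W\to R$ annihilates $f(\xi)$, which is nonzero by \eqref{eqn:far}. Thus $R$ is a bridge. Since $\phi(h)\ne0$, its level is at least $\theta_1>2-1/d$. In view of \eqref{eqn:far}, this contradicts Theorem~\ref{thm:level}.
\end{proof}

Higher codimension is handled by projections, following the idea used in \cite{JKS}.

\begin{lemma}\label{lem:projection}
Let $H\subsetneq\CC^D$ be an irreducible algebraic set of degree at most $d$. There are $\eta>0$ and finitely many irreducible hypersurfaces $H_j\supseteq H$, of degree at most $d$, such that $\max_j\dist(\zeta,H_j)\ge\eta\dist(\zeta,H)$ for all $\zeta\in\CC^D$.
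\end{lemma}
\begin{proof}
Let $k=\dim H$. For $\zeta\notin H$, let $Z_\zeta\subset\PP^D$ be the closure of $(H-\zeta)/\dist(\zeta,H)$. The closure $\mathcal Z$ of this family in the Hausdorff metric is compact. By the theorems of Bishop \cite{Bishop} and Chow, a Hausdorff limit of projective varieties of pure dimension $k$ and bounded degree is an algebraic set of dimension $k$. So every $Z\in\mathcal Z$ has dimension $k$. It also misses the open unit ball $\mathbb B$ and contains the points of $H$ at infinity.

Since $0\notin Z$, a generic linear subspace $\Lambda\subset\CC^D$ of dimension $D-k-1$ has projective closure disjoint from $Z$. Projection along $\Lambda$ is then finite on $H$, and $H+\Lambda$ is an irreducible hypersurface of degree at most $d$. For some $\eta>0$, all members of $\mathcal Z$ near $Z$ miss $\Lambda+\eta\mathbb B$. When $Z_\zeta$ is such a member, $\dist(\zeta,H+\Lambda)\ge\eta\dist(\zeta,H)$. Finitely many of these neighbourhoods cover $\mathcal Z$, and we take the least of the corresponding $\eta$.
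\end{proof}

We are ready to prove the main result.

\begin{theorem}\label{thm:main}
Let $H\subsetneq\CC^D$ be a nonempty algebraic set whose irreducible components have degree at most $d$. Let $K\subset\CC^D$ be compact and let $\theta>2-1/d$. There exist constants $c,C>0$ and a matrix $M$, whose entries are affine functions on $\CC^D$, such that $M$ loses column rank exactly on $H$ and
\[
c\dist(\zeta,H)^\theta\le\sigma(M(\zeta))\le C\dist(\zeta,H),\qquad\zeta\in K .
\]
\end{theorem}
\begin{proof}
The upper bound follows as in Remark~\ref{rem:Lipschitz}. If $H$ is irreducible, apply Theorem~\ref{thm:hypersurface} to each hypersurface $H_j$ of Lemma~\ref{lem:projection} and combine the resulting matrices by $\boxplus$. Since $\bigcap_jH_j=H$, equation \eqref{eqn:join} gives a polynomial matrix with the required rank and singular value properties. If $H$ is reducible, take the direct sum of the matrices for its components; both $\sigma$ and the distance are then minima over the components.

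It remains to make the entries affine, which we do by Higman's linearization \cite{Higman}. If $M$ has degree at least $2$, write $M=M_0+PQ$, with $M_0$ constant, $P=[\,X_1I\ \cdots\ X_DI\,]$ and $\deg Q<\deg M$. The matrix
\[
\begin{bmatrix}M_0&P\\-Q&I\end{bmatrix}=
\begin{bmatrix}I&P\\0&I\end{bmatrix}
\begin{bmatrix}M&0\\0&I\end{bmatrix}
\begin{bmatrix}I&0\\-Q&I\end{bmatrix}
\]
has lower degree and loses column rank at the same points. On $K$, the matrix $M$, the outer factors and their inverses are bounded, so $\sigma$ changes by at most constant factors. Repeating this step completes the proof.
\end{proof}

\begin{remark}
The proof is not constructive and gives no bound on the size of $M$ or on $c$. The theorem describes what rank tests can achieve. It does not supply a practical replacement for the algorithm of \cite{GAJ}, and it does not assert that $M$ can be chosen square.
\end{remark}

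\section{Examples}\label{sec:examples}
We give three examples which illustrate the bounds.

\subsection{Example 1}
This example is the $4\times3$ two-parameter pencil \eqref{eqn:example}. Here
\[
[\,(A_0+tA_1)x\ \ {-A_2x}\,]=\begin{bmatrix}x_2&x_1\\x_3&x_2\\0&x_3\\x_3-tx_1&0\end{bmatrix}.
\]
Elementary operations over $\CC[t]$ reduce its six minors to
\[
x_2^2-x_1x_3,\quad x_2x_3,\quad x_3^2,\quad x_1x_3-tx_1^2,\quad tx_1x_2,\quad t^2x_1^2 .
\]
So the $6\times6$ matrix $\Gamma(B(t))$ has Smith form $\operatorname{diag}(1,1,1,1,t,t^2)$, and its smallest singular value has order $|t|^2$. The distance to solvability has order $|t|^{3/2}$. By Theorem~\ref{thm:lower}, no test improves on the order of the commutator for this pencil.

\subsection{Example 2}
This example shows that $2-1/d$ in Theorem~\ref{thm:main} cannot be replaced by any number below $2-2/d$. For $d\ge3$, let $H$ be the irreducible plane curve $\zeta_2^{d-1}=\zeta_1^d$. The distance from $(t,0)$ to $H$ has order $|t|^{d/(d-1)}$. The Smith form argument of Theorem~\ref{thm:lower} shows that every polynomial matrix which loses column rank on $H$ has
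\[
\sigma(M(t,0))=O(|t|^2)=O\big(\dist((t,0),H)^{2-2/d}\big).
\]

\subsection{Example 3}
This example shows how a tall matrix overcomes a point of high multiplicity. Let $f=\sum_{i=1}^DX_i^d$ with $D\ge2$, and let $H$ be its zero set. The scalar test $f$ admits no exponent below $d$ at the origin. Index a vector $y$ by the monomials of degree $d$, and consider the map
\[
y\longmapsto\big(\zeta_i\,y_{X_ju}-\zeta_j\,y_{X_iu}\big)_{i,j,u},
\]
where $u$ runs over the monomials of degree $d-1$. For $\|\zeta\|=1$, its kernel is spanned by the vector of monomials evaluated at $\zeta$. Let $M(\zeta)$ be the restriction of the map to the hyperplane $\sum_iy_{X_i^d}=0$. On the unit sphere, $\sigma(M(\zeta))$ is comparable to the distance from that vector to the hyperplane, and hence to $|f(\zeta)|$. This is comparable to $\dist(\zeta,H)$, since the gradient of $f$ does not vanish on the sphere. By homogeneity, $\sigma(M(\zeta))\asymp\dist(\zeta,H)$ throughout $\CC^D\setminus H$.

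\section{The Multiparameter MPP}\label{sec:multi}
In this section, we return to Problem~\ref{prob:main} and to the pencil \eqref{eqn:MPP}. For $A=(A_0,\ldots,A_r)$ and $t\in\CC$, let $\epsilon_A(t)$ be the backward error of $t$ as a ratio $\lambda_1/\lambda_0$. By this we mean the Frobenius distance from $A$ to the tuples having an eigenvalue with $\lambda_1=t\lambda_0$.

\begin{theorem}\label{thm:MPP}
Let $r,n\ge2$ and $m\ge n+r-1$, and let $d$ be the degree of the variety of solvable tuples in $\CC^{rmn}$.
\begin{enumerate}
\item[(a)] The best exponent satisfies
\[
2-\frac2n\ \le\ \theta_*(r,m,n)\ \le\ 2-\frac1d .
\]
\item[(b)] For each $\theta>2-1/d$ there exist $c,C>0$ and rectangular matrices $G_0(A)$, $G_1(A)$, with entries affine in $A$, with the following properties. The one-parameter pencil $G_0(A)+tG_1(A)$ loses column rank if and only if \eqref{eqn:MPP} has an eigenvalue with $\lambda_1=t\lambda_0$. Furthermore, for $\|A\|_F\le1$ and $|t|\le1$,
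\begin{equation}\label{eqn:backward}
c\,\epsilon_A(t)^\theta\le\sigma\big(G_0(A)+tG_1(A)\big)\le C\,\epsilon_A(t).
\end{equation}
\item[(c)] There is a single tuple $A$ for which no one-parameter pencil, however it is obtained from $A$, satisfies \eqref{eqn:backward} near $t=0$ with positive constants and $\theta<2-2/n$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) combines Theorem~\ref{thm:lower} with Theorem~\ref{thm:main}, applied to the variety of solvable tuples.

As for \eqref{eqn:delta}, $\epsilon_A(t)$ is the minimum of $\|\sum_i\lambda_iA_ix\|$ over unit vectors $\lambda$ and $x$ with $\lambda_1=t\lambda_0$. With $B(t)$ as in \eqref{eqn:Bt}, this gives
\[
\epsilon_A(t)\le\delta(B(t))\le\sqrt{1+|t|^2}\,\epsilon_A(t).
\]
For (b), take the affine test $M$ of Theorem~\ref{thm:main} for the ball $\|B\|_F\le\sqrt2$, and put $G_0(A)+tG_1(A)=M(B(t))$. Part (c) follows from the same comparison and Theorem~\ref{thm:lower}.
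\end{proof}

\begin{remark}
Ratios with $|t|>1$ are covered by exchanging $A_0$ and $A_1$, and other ratios $\lambda_i/\lambda_j$ by relabelling. The estimate \eqref{eqn:backward} concerns backward errors. It requires neither simple nor isolated eigenvalues, and it makes no claim about their condition numbers.
\end{remark}

\section{Conclusions}\label{sec:conclusions}
We have studied how accurately a rank test can measure the distance of a pencil from solvability. For the two-parameter MPP, the exponent $2$ of the Kronecker commutator can always be lowered, but by Theorem~\ref{thm:lower} it cannot be lowered by more than $2/n$. For $r$ parameters, the Kronecker determinant admits no exponent below $r$, whereas Theorem~\ref{thm:MPP} places the best exponent in $[2-2/n,2)$. The upper bound is a case of Theorem~\ref{thm:main}, which holds on compact sets for every complex algebraic set. The exact value of $\theta_*(r,m,n)$ remains open, as does the construction of explicit tests of moderate size with exponent at most $2$ when $r\ge3$.

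\end{document}
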